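# A Sharp Reliability Bound for Over-the-Air Majority Vote in Rayleigh Multipath Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy detector can compute a majority vote (MV) from superposed pulse-position modulation (PPM) symbols without channel state information. The existing analysis of this scheme treats the detected energies as exponential variables, which they are not once a window contains more than one bin. We ask how unreliable delay spread and timing errors can make the vote. We assume independent Rayleigh channels with arbitrary, device-dependent covariances and no leakage between windows, and we average over which devices form the majority. We find the exact worst case for every number of devices, vote margin, window length, and total signal-to-noise ratio. In particular, the error formula obtained from the exponential model is always an upper bound. The proof shows that the detector is exactly a weighted MV with a uniformly distributed threshold, and then establishes an Erdős–Ko–Rado-type inequality for such votes. For equal received energies, we also determine the gain from dispersion up to absolute constants. These results give convergence guarantees for federated learning under standard gradient assumptions. They hold in static channels with Gaussian randomization symbols, whereas with QPSK symbols the minority can win more often than the majority.

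## I. Introduction

Federated edge learning requires an edge server (ES) to aggregate updates from many edge devices (EDs). In training by majority vote (MV) [10], only the signs of the local gradients are aggregated. Şahin, Everette, and Hoque [1] compute this vote over the air. Each ED places a pulse, synthesized with DFT-spread OFDM (DFT-s-OFDM), in one of two windows, and the ES selects the window with more energy. Each window includes a guard period that collects delayed copies of the pulses. The scheme is called PPM-MV.

Suppose that $K^+$ of the $K$ EDs vote for $1$ and $K^-$ vote for $-1$. The convergence proof in [1] rests on the formula

$$
\mathbb P[\text{the ES detects }-1]=\frac{K^-+1/\xi}{K+2/\xi}, \tag{1}
$$

where $\xi$ is the ratio of the pulse energy to the noise energy in a window. Without noise, this is the error probability of copying one randomly chosen ED. The formula is derived by taking both window energies to be exponential. However, the energy in $D$ bins is a weighted sum of $D$ independent exponential variables, with weights that depend on the delay profiles and arrival times of the EDs in that window. The difference matters. If six synchronized EDs face five EDs with distinct arrival times, the six lose with probability $0.537$ (Section IV). It is therefore natural to ask which channel is least favorable for PPM-MV, and whether (1) can be trusted.

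In the literature, the journal version [2] retains the exponential model as an assumption. In [3], the error rate of a related scheme is expressed as an integral for independently fading subcarriers. Energy-based decision fusion with identically distributed diversity branches is studied in [4]. In [5], estimation variances are derived for independent antennas, and MV accuracy is evaluated by simulation. Correlated channels are covered by the concentration bounds in [6], which are uninformative for narrow vote margins. We are not aware of a sharp bound for device-dependent multipath channels.

Two mathematical results are also close to this question. Bernardi [7] proves the noiseless version of (1) for planar random walks with identically distributed isotropic steps, which corresponds to a single bin. Liggett [8] uses the Erdős–Ko–Rado theorem to show that a weighted MV of independent, equally competent voters is at least as reliable as one voter.

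In this paper, we answer the question for independent Rayleigh channels without leakage between windows. Averaged over which EDs form the majority, the error probability never exceeds (1), and we determine its exact maximum (Theorem 1). This average is the quantity needed for training. For equal received energies, we show that one Frobenius norm determines the reliability up to absolute constants (Theorem 2). We then derive convergence guarantees (Theorem 3) and show that the bound fails for QPSK symbols in static channels.

*Notation:* We write $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$. The Frobenius norm is $\|\cdot\|_{\rm F}$, the positive semidefinite order is $\succeq$, and $\overset{d}{=}$ is equality in distribution. Exponential and gamma variables have unit scale.

## II. System Model

### A. Distributed Training by Majority Vote

The goal is to minimize a loss $F(\mathbf w)$ over $\mathbf w\in\mathbb R^q$. In round $n$, each ED estimates $\mathbf g^{(n)}=\nabla F(\mathbf w^{(n)})$ from a batch of size $n_{\rm b}$ and votes with the sign of each coordinate. The ES detects $\hat{\mathbf v}^{(n)}\in\{\pm1\}^q$, and the model becomes

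$$
\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\,\hat{\mathbf v}^{(n)}.
$$

Until Section III-D, we fix a round and a coordinate. The votes are $\mathbf v=(v_1,\dots,v_K)\in\{\pm1\}^K$.

### B. Signal Model

A window has $D=M_{\rm pulse}+M_{\rm gap}$ bins, of which $M_{\rm gap}$ form the guard period. Let $\mathbf u_k\in\mathbb C^D$ be the received pulse of the $k$th ED, including its channel, timing offset, and randomization symbol. The ES computes

$$
e^{\pm}=\Big\|\mathbf n^{\pm}+\sum_{k:\,v_k=\pm1}\mathbf u_k\Big\|_2^2,\qquad \hat v=\operatorname{sign}(e^+-e^-). \tag{2}
$$

As in [1], this model neglects leakage between windows. It is exact when all delays are multiples of the bin spacing and lie within the guard period.

**Assumption 1** (Rayleigh fading). Conditionally on the votes and on previous rounds, the vectors $\mathbf u_k\sim\mathcal{CN}(\mathbf 0,\mathbf R_k)$ and $\mathbf n^\pm\sim\mathcal{CN}(\mathbf 0,\sigma_{\rm n}^2\mathbf I_D)$ are independent. Here $\sigma_{\rm n}^2>0$, and the matrices $\mathbf R_k\succeq0$ are fixed and not all zero.

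The covariances need not commute or have equal traces. Thus, the EDs may have different pulse shapes, delay profiles, timing offsets, and powers. We define

$$
\boldsymbol\Sigma=\sum_{k=1}^K\mathbf R_k,\qquad \mathbf C=\boldsymbol\Sigma+2\sigma_{\rm n}^2\mathbf I_D,\qquad \lambda=\frac{\operatorname{tr}\boldsymbol\Sigma}{\sigma_{\rm n}^2},\qquad \xi=\frac{\lambda}{KD}.
$$

For equal received energies, $\xi$ is the parameter used in [1].

### C. Performance Metrics

*1) Reliability:* Let $d=K^+-K^-$, and let the set of EDs voting for $1$ be uniform among the subsets of size $K^+$. We define

$$
P_d^{\rm err}=\mathbb P[\hat v=-1],\qquad c_d=\mathbb E[\hat v]=1-2P_d^{\rm err}.
$$

Independent and identically distributed votes have exactly this distribution given their sum. By symmetry, $c_{-d}=-c_d$.

*2) Convergence rate:* After $N$ rounds, we measure

$$
G=\mathbb E\Big[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\Big].
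$$

## III. Majority Vote with PPM in Multipath Channels

### A. Which Vote Does the Detector Compute?

Let $\mathbf Z=[\mathbf z_1,\mathbf z_2]\in\mathbb C^{D\times2}$ have independent $\mathcal{CN}(0,1)$ entries. Set

$$
m_k=\operatorname{tr}(\mathbf Z^{\rm H}\mathbf R_k\mathbf Z)\ge0,
$$

and let $b$ be the gap between the two eigenvalues of $\mathbf Z^{\rm H}\mathbf C\mathbf Z$. Since $\mathbf z_1^{\rm H}\mathbf C\mathbf z_2\neq0$ almost surely, we have $b>0$ almost surely. None of these variables depends on the votes.

**Lemma 1.** Under Assumption 1, for every $\mathbf v\in\{\pm1\}^K$,

$$
2(e^+-e^-)\overset{d}{=}\sum_{k=1}^K m_kv_k+bU,
$$

where $U$ is uniform on $[-1,1]$ and independent of $\mathbf Z$. Consequently,

$$
\mathbb E[\hat v\mid\mathbf v]=\mathbb E_{\mathbf Z}\Big[\operatorname{clip}\Big(\frac1b\sum_{k=1}^Km_kv_k\Big)\Big]. \tag{3}
$$

*Proof:* Let $\mathbf V=\sum_kv_k\mathbf R_k$. The two vectors in (2) are independent and Gaussian, with covariances $(\mathbf C\pm\mathbf V)/2$. With $\mathbf J=\operatorname{diag}(1,-1)$, this gives

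$$
\begin{aligned}
2(e^+-e^-)&\overset{d}{=}\mathbf z_1^{\rm H}(\mathbf C+\mathbf V)\mathbf z_1-\mathbf z_2^{\rm H}(\mathbf C-\mathbf V)\mathbf z_2\\
&=\sum_km_kv_k+\operatorname{tr}(\mathbf J\mathbf Z^{\rm H}\mathbf C\mathbf Z).
\end{aligned}
$$

Replace $\mathbf Z$ by $\mathbf Z\mathbf O$, where $\mathbf O$ is an independent Haar-distributed $2\times2$ unitary matrix. This preserves the distribution of $\mathbf Z$ and the value of every $m_k$. The last term becomes

$$
2\,\mathbf o^{\rm H}\mathbf Z^{\rm H}\mathbf C\mathbf Z\,\mathbf o-\operatorname{tr}(\mathbf Z^{\rm H}\mathbf C\mathbf Z),
$$

where the first column $\mathbf o$ of $\mathbf O$ is uniform on the unit sphere of $\mathbb C^2$. In an eigenbasis of $\mathbf Z^{\rm H}\mathbf C\mathbf Z$, this expression equals $b(2|o_1|^2-1)$. Given $\mathbf Z$, the variable $|o_1|^2$ is uniform on $[0,1]$, which proves the first claim. Averaging the sign over $U$ gives (3). ∎

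Thus, all of the multipath structure is absorbed into nonnegative weights and one uniform threshold. The next lemma bounds every vote of this form. Its limit as $b\to0$ is the Erdős–Ko–Rado bound underlying [8]. We use Katona's circle method [9] at every threshold level and combine the levels by a sign-change argument.

**Lemma 2.** Let $m_1,\dots,m_K\ge0$ have sum $m$, and let $b>0$. Let $\mathbf v$ be uniform among the sign vectors with $\ell\le K/2$ negative entries, and set $\delta=1-2\ell/K$. Then

$$
\mathbb E\Big[\operatorname{clip}\Big(\frac1b\sum_km_kv_k\Big)\Big]\ge\delta\min\Big\{1,\frac mb\Big\}. \tag{4}
$$

*Proof:* The cases $\ell=0$ and $m=0$ are immediate. Otherwise, generate the negative entries by placing the EDs on the cycle $\mathbb Z_K$ in a uniformly random order and choosing a uniformly random arc $I_j=\{j,\dots,j+\ell-1\}$. It suffices to prove (4) for each fixed order.

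Let $y_j=m-2\sum_{k\in I_j}m_k$. Then $|y_j|\le m$, the average of the $y_j$ is $\delta m$, and

$$
I_i\cap I_j=\emptyset\quad\Longrightarrow\quad y_i+y_j\ge0. \tag{5}
$$

For $t\ge0$, define $\mathcal A_t=\{j:y_j<-t\}$, $\mathcal B_t=\{j:y_j\le t\}$, and

$$
\varphi(t)=\frac{|\{j:y_j>t\}|-|\{j:y_j<-t\}|}{K}=1-\frac{|\mathcal A_t|+|\mathcal B_t|}{K}.
$$

Integrating the indicators gives

$$
\frac1K\sum_j\operatorname{clip}\Big(\frac{y_j}b\Big)=\frac1b\int_0^b\varphi(t)\,dt,\qquad \int_0^m\varphi(t)\,dt=\delta m. \tag{6}
$$

Set $t_0=\max\{0,-\min_jy_j\}$, and suppose that $t<t_0$. Then $\mathcal A_t$ and $\mathcal B_t$ are nonempty. The arcs $I_i$ and $I_j$ are disjoint exactly when $j-i\in\{\ell,\dots,K-\ell\}$. Hence, by (5), the set $\mathcal A_t+\{\ell,\dots,K-\ell\}$ is disjoint from $\mathcal B_t$. In particular, it is a proper subset of $\mathbb Z_K$.

This set is obtained from $\mathcal A_t+\ell$ by applying $\mathcal X\mapsto\mathcal X\cup(\mathcal X+1)$ a total of $K-2\ell$ times. Each application enlarges a nonempty proper subset of $\mathbb Z_K$. Therefore,

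$$
|\mathcal A_t|+(K-2\ell)+|\mathcal B_t|\le K,
$$

which means that $\varphi(t)\ge\delta$.

For $t\ge t_0$, the set $\mathcal A_t$ is empty, so $\varphi$ is nonincreasing there. Thus, $\varphi-\delta$ changes sign at most once, from nonnegative to nonpositive. Its integral over $[0,m]$ is zero by (6), so $\int_0^b\varphi\ge\delta b$ for $b\le m$. For $b>m$, we have $\int_0^b\varphi=\delta m$. Substituting into (6) proves (4). ∎

### B. The Least Favorable Channel

Let $B_D$ be the difference of two independent gamma variables of shape $D$, and define

$$
\Phi_D(\lambda)=\frac{\lambda}{1+\lambda}\,\mathbb E\big[{\rm e}^{-|B_D|/(1+\lambda)}\big],\qquad a=1+\frac{1+\sqrt{4D-3}}{\lambda}.
$$

**Theorem 1.** Under Assumption 1, for every margin $d=K^+-K^-\ge0$,

$$
c_d\;\ge\;\frac dK\,c_K\;\ge\;\frac dK\,\Phi_D(\lambda)\;\ge\;\frac{d}{aK}. \tag{7}
$$

For fixed $K$, $d$, $D$, and $\lambda$, the minimum of $c_d$ over all covariances $\mathbf R_1,\dots,\mathbf R_K$ is exactly $(d/K)\Phi_D(\lambda)$. In particular, the error probability averaged over the majority set satisfies

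$$
P_d^{\rm err}\le\frac{K^-+1/\xi}{K+2/\xi}, \tag{8}
$$

with equality for $D=1$.

*Proof:* Apply Lemma 2 in (3), conditionally on $\mathbf Z$. Since (3) also gives $c_K=\mathbb E[\min\{1,m/b\}]$, the first inequality in (7) follows.

For the second inequality, normalize $\sigma_{\rm n}^2=1$ and let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $\boldsymbol\Sigma$. The direction $\boldsymbol\omega=\mathbf z_1/\|\mathbf z_1\|_2$ is uniform and independent of the ratio $T=\|\mathbf z_2\|_2^2/\|\mathbf z_1\|_2^2$. Hence,

$$
c_K=\mathbb E\Big[h\Big(\sum_j\lambda_j|\omega_j|^2\Big)\Big],\qquad h(y)=2\,\mathbb P[T<1+y]-1.
$$

The density of $T$ is proportional to $t^{D-1}(1+t)^{-2D}$, which decreases for $t\ge1$. Thus, $h$ is concave on $[0,\infty)$. Jensen's inequality with the weights $\lambda_j/\lambda$ gives $c_K\ge\mathbb E[h(\lambda|\omega_1|^2)]$. The right-hand side is the value of $c_K$ when $\boldsymbol\Sigma$ has rank one.

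To evaluate it, let $X$ and $X'$ be exponential and let $\chi$ be Bernoulli with mean $\lambda/(1+\lambda)$, all independent. Comparing Laplace transforms shows that

$$
(1+\lambda)X\overset{d}{=}X+\chi(1+\lambda)X'.
$$

In the unanimous rank-one case, it follows that $e^+-e^-\overset{d}{=}B_D+\chi(1+\lambda)X'$, with independent terms. Since $B_D$ is symmetric, the expected sign is

$$
\frac{\lambda}{1+\lambda}\,\mathbb P\big[(1+\lambda)X'>|B_D|\big]=\Phi_D(\lambda).
$$

This proves the second inequality. If $\mathbf R_1$ has rank one and the other covariances vanish, then $\mathbb E[\hat v\mid\mathbf v]=v_1\Phi_D(\lambda)$, so the stated minimum is attained.

For the third inequality, note that $B_D$ has an even log-concave density. Hence, $|B_D|$ has a nondecreasing hazard rate, whose value at zero is

$$
\kappa=2\int_0^\infty\Big(\frac{t^{D-1}{\rm e}^{-t}}{(D-1)!}\Big)^2dt=4^{-(D-1)}\binom{2D-2}{D-1}\ge\frac1{\sqrt{4D-3}}.
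$$

The last bound follows by induction from $(2j+1)^2(4j+5)\ge(2j+2)^2(4j+1)$. Therefore, $\mathbb P[|B_D|>t]\le{\rm e}^{-\kappa t}$, and

$$
\Phi_D(\lambda)\ge\frac{\lambda}{1+\lambda}\cdot\frac{\kappa}{\kappa+1/(1+\lambda)}=\frac{\lambda}{\lambda+1+1/\kappa}\ge\frac1a.
$$

Finally, $1+\sqrt{4D-3}\le2D$ implies $a\le1+2/(K\xi)$, which gives (8). For $D=1$, the energies are exponential, and $\mathbb E[\hat v\mid\mathbf v]=\sum_kv_kR_k/(\lambda+2)$. Averaging gives equality in (8). ∎

### C. How Much Does Dispersion Help?

Theorem 1 identifies the worst case. Under power control, the reliability of each individual channel can also be determined up to constants.

**Theorem 2.** Suppose that Assumption 1 holds and $\operatorname{tr}\mathbf R_k=E_{\rm p}$ for all $k$. For $d\ge0$, let $x=dE_{\rm p}/\|\mathbf C\|_{\rm F}$. Then

$$
\frac{x}{30+x}\le c_d\le\min\{1,\,2\sqrt2\,x\}. \tag{9}
$$

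*Proof:* We use the following facts from [12, Lemmas 5.4 and 5.5]. A log-concave density $f$ on $\mathbb R$ with mean $\mu$ and standard deviation $\tau$ satisfies $f\le1/\tau$ and $f(\mu)\ge1/(8\tau)$. It assigns probability at most $1-1/{\rm e}$ to $(-\infty,\mu]$. We also use that convolutions and distribution functions of log-concave densities are log-concave.

For positive definite $\mathbf P$ and $\mathbf Q$, set

$$
\Delta=\mathbf z_1^{\rm H}\mathbf P\mathbf z_1-\mathbf z_2^{\rm H}\mathbf Q\mathbf z_2,\qquad \psi(\mathbf P,\mathbf Q)=\mathbb P[\Delta<0],\qquad s^2=\|\mathbf P\|_{\rm F}^2+\|\mathbf Q\|_{\rm F}^2.
$$

The function $\psi$ is positive and smooth, since it is the Gaussian measure of a fixed open set. Let $\partial_{\mathbf W}\psi$ be its derivative with respect to $\mathbf P$ in a direction $\mathbf W\succeq0$. We claim that

$$
0\le-\partial_{\mathbf W}\psi\le\frac{\operatorname{tr}\mathbf W}{s}, \tag{10}
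$$

and that, if $\operatorname{tr}\mathbf P\ge\operatorname{tr}\mathbf Q$,

$$
-\partial_{\mathbf W}\psi\ge\frac{\psi^2\operatorname{tr}\mathbf W}{15\,s}. \tag{11}
$$

Work in an eigenbasis of $\mathbf P$, with eigenvalues $p_j$, and let $X_j=|z_{1,j}|^2$. Let $f_{\mathbf Q}$ be the bounded density of $\mathbf z_2^{\rm H}\mathbf Q\mathbf z_2$. Differentiating under the expectation and averaging over the phases of $\mathbf z_1$ gives

$$
-\partial_{\mathbf W}\psi=\sum_jW_{jj}\,\mathbb E\Big[X_j\,f_{\mathbf Q}\Big(\sum_lp_lX_l\Big)\Big]=\sum_jW_{jj}f_j(0).
$$

Here $f_j$ is the density of $\Delta+p_jX'$ for an independent exponential $X'$. The last equality holds because weighting an exponential variable by its value gives the sum of two independent exponential variables. The density $f_j$ is log-concave, with variance $s^2+p_j^2\in[s^2,2s^2]$. This proves (10).

If $\operatorname{tr}\mathbf P\ge\operatorname{tr}\mathbf Q$, the mean $\mu_j$ of $f_j$ is nonnegative. Log-concavity of its distribution function $H_j$ then gives

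$$
\frac{f_j(0)}{H_j(0)}\ge\frac{f_j(\mu_j)}{H_j(\mu_j)}\ge\frac1{8\sqrt2\,(1-1/{\rm e})\,s}.
$$

Moreover, since $\mathbb P[X_j\le t]\le t$,

$$
H_j(0)=\mathbb E\big[X_j\,\mathbb I[\Delta<0]\big]\ge\int_0^\psi(\psi-t)\,dt=\frac{\psi^2}2.
$$

As $16\sqrt2(1-1/{\rm e})<15$, we obtain (11).

Now partition the EDs uniformly at random into sets $\mathcal A$, $\mathcal B$, and $\mathcal J$ of sizes $K^-$, $K^-$, and $d$. Define

$$
\mathbf P_0=\sigma_{\rm n}^2\mathbf I_D+\sum_{k\in\mathcal A}\mathbf R_k,\qquad \mathbf Q_0=\sigma_{\rm n}^2\mathbf I_D+\sum_{k\in\mathcal B}\mathbf R_k,\qquad \mathbf W=\sum_{k\in\mathcal J}\mathbf R_k.
$$

For the lower bound, let $\psi_\theta=\psi(\mathbf P_0+\theta\mathbf W,\mathbf Q_0)$ for $\theta\in[0,1]$. The trace condition holds along this path, and $s\le\|\mathbf C\|_{\rm F}$. Thus, (11) gives $(1/\psi_\theta)'\ge x/15$, so

$$
\psi_1\le\frac{\psi_0}{1+\psi_0x/15}.
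$$

The right-hand side is concave in $\psi_0$, and $\mathbb E[\psi_0]=1/2$ by the symmetry between $\mathcal A$ and $\mathcal B$. Hence, $P_d^{\rm err}=\mathbb E[\psi_1]\le15/(30+x)$.

For the upper bound, follow the path $\psi(\mathbf P_0+\theta\mathbf W,\mathbf Q_0+(1-\theta)\mathbf W)$. The two arguments sum to $\mathbf C$, so $s\ge\|\mathbf C\|_{\rm F}/\sqrt2$. Since $\psi(\mathbf P,\mathbf Q)=1-\psi(\mathbf Q,\mathbf P)$, the bound (10) applies to both arguments. The derivative along the path is therefore at most $2\sqrt2\,x$ in absolute value. The endpoints have expectations $1-P_d^{\rm err}$ and $P_d^{\rm err}$, whose difference is $c_d$. ∎

To interpret (9), let $r=(\operatorname{tr}\boldsymbol\Sigma)^2/\|\boldsymbol\Sigma\|_{\rm F}^2\in[1,D]$ be the effective rank of the total covariance. Within a factor of $\sqrt2$, the ratio $\|\mathbf C\|_{\rm F}/(KE_{\rm p})$ equals

$$
\frac1{\sqrt r}+\frac2{K\xi\sqrt D}.
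$$

At high signal-to-noise ratio (SNR), $c_d$ is therefore of order $\min\{1,\sqrt r\,d/K\}$. Only the sum $\boldsymbol\Sigma$ enters this estimate. Single-path EDs spread over $r$ resolvable arrival times obtain the same order of gain as synchronized EDs with $r$ equal resolvable paths each.

### D. Convergence of the Training

We use the learning assumptions of [1], [10].

**Assumption 2** (Loss function). We have $F\ge F^*$. There is a nonnegative vector $\mathbf L$ such that, for all $\mathbf w$ and $\mathbf w'$,

$$
\big|F(\mathbf w')-F(\mathbf w)-\nabla F(\mathbf w)^{\rm T}(\mathbf w'-\mathbf w)\big|\le\frac12\sum_iL_i(w_i'-w_i)^2.
$$

**Assumption 3** (Gradient noise). Given the previous rounds, the gradient estimates of the EDs are independent. The error in coordinate $i$ is symmetric and unimodal about zero, with variance at most $\sigma_i^2/n_{\rm b}$.

**Theorem 3.** Under Assumptions 1–3, for any $n_{\rm b}$ and $\eta>0$, set

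$$
\varepsilon=\frac{F(\mathbf w^{(0)})-F^*}{\eta N}+\frac{\eta\|\mathbf L\|_1}2,\qquad S=\frac{\sqrt3\,\|\boldsymbol\sigma\|_1}{\sqrt{n_{\rm b}}}.
$$

Then

$$
G\le\alpha\varepsilon+\sqrt{\beta S\varepsilon} \tag{12}
$$

holds with $\alpha=\beta=a$. If $\operatorname{tr}\mathbf R_k=E_{\rm p}$ for all $k$, it also holds with

$$
\alpha=1+\nu,\qquad \beta=\nu,\qquad \nu=\frac{30\|\mathbf C\|_{\rm F}}{KE_{\rm p}}+\sqrt{\frac3K}.
$$

*Proof:* Consider independent votes with $\mathbb E[v_k]\ge\rho>0$. The function in (3) is nondecreasing in every vote, so for a lower bound we may assume that $\mathbb E[v_k]=\rho$ for all $k$. Let $d=\sum_kv_k$, and for $j\ge1$ set

$$
\pi_j=j\big(\mathbb P[d=j]-\mathbb P[d=-j]\big)\ge0.
$$

Summing over the possible margins, we have $\mathbb E[\hat v]=\sum_j\pi_jc_j/j$, as well as

$$
\sum_j\pi_j=K\rho,\qquad \sum_j\pi_jj^2=\mathbb E[d^3]\le K\rho\,(3K+K^2\rho^2).
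$$

Theorem 1 now gives

$$
\mathbb E[\hat v]\ge\rho/a. \tag{13}
$$

For equal energies, Theorem 2 and Jensen's inequality give

$$
\mathbb E[\hat v]\ge\frac{K\rho}{30\|\mathbf C\|_{\rm F}/E_{\rm p}+\sqrt{3K+K^2\rho^2}}\ge\frac{\rho}{\rho+\nu}. \tag{14}
$$

The remainder follows the descent argument of [10], [11]. Set $S_i=\sqrt3\,\sigma_i/\sqrt{n_{\rm b}}$. By Khinchine's representation, a symmetric unimodal error has the form $YU$, where $Y\ge0$ is independent of a uniform variable $U$ on $[-1,1]$. Assumption 3 gives $\mathbb E[Y^2]\le S_i^2$. For $g_i\ne0$, each vote therefore satisfies

$$
\mathbb E[v_k]\operatorname{sign}(g_i)=\mathbb E\Big[\min\Big\{1,\frac{|g_i|}Y\Big\}\Big]\ge\mathbb E\Big[\frac{|g_i|}{|g_i|+Y}\Big]\ge\frac{|g_i|}{|g_i|+S_i}.
$$

Substitute this into (13) or (14), using the oddness of (3) when $g_i<0$. Conditionally on the previous rounds, the Cauchy–Schwarz inequality yields

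$$
\mathbb E[\mathbf g^{\rm T}\hat{\mathbf v}]\ge\sum_{i:\,g_i\neq0}\frac{g_i^2}{\alpha|g_i|+\beta S_i}\ge\frac{\|\mathbf g\|_1^2}{\alpha\|\mathbf g\|_1+\beta S},
$$

where $0/0$ is read as $0$. By Assumption 2,

$$
F(\mathbf w^{(n+1)})-F(\mathbf w^{(n)})\le-\eta\,(\mathbf g^{(n)})^{\rm T}\hat{\mathbf v}^{(n)}+\frac{\eta^2}2\|\mathbf L\|_1.
$$

Summing over the rounds and using the convexity of $y\mapsto y^2/(\alpha y+\beta S)$, we obtain $G^2\le\varepsilon(\alpha G+\beta S)$. This implies (12). ∎

With $\eta$ proportional to $N^{-1/2}$, Theorem 3 gives $G=O(N^{-1/4})$ for a fixed batch size, and $G=O(N^{-1/2})$ when $n_{\rm b}$ is proportional to $N$. Furthermore, the proof of [1, Theorem 1] needs only $\mathbb E[\hat v]\ge\rho/(1+2/(K\xi))$ from the channel. This follows from (13), so that theorem holds with its original constants under Assumption 1.

### E. Static Channels and Trade-offs

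In a static channel, $\mathbf u_k=s_k\mathbf a_k$, where $\mathbf a_k$ is fixed and $s_k$ is the randomization symbol. If the symbols are independent $\mathcal{CN}(0,1)$ variables drawn anew in each round, Assumption 1 holds with $\mathbf R_k=\mathbf a_k\mathbf a_k^{\rm H}$. The preceding results then apply to each channel realization, at the cost of unbounded symbol amplitudes.

In [1], QPSK symbols are used to randomize the energies in a static channel. They do not provide the same guarantee.

**Proposition 1.** Let $M_{\rm pulse}=1$ and $D\ge2$, and let the $s_k$ be independent uniform QPSK symbols. There are static single-path channels for $K=11$ EDs, with unequal gains and timing offsets of at most one bin, such that a $6$-to-$5$ vote satisfies

$$
\lim_{\sigma_{\rm n}\to0}P_1^{\rm err}=\frac{89}{176}>\frac12.
$$

*Proof:* Let $\mathbf e_1$ and $\mathbf e_2$ be the unit vectors of two adjacent bins. For a small $\epsilon>0$, take

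$$
\mathbf a_1=\mathbf e_1,\qquad \mathbf a_2=\sqrt{1-\epsilon^{3/2}}\,\mathbf e_2,\qquad \mathbf a_k=\epsilon\,{\rm e}^{{\rm j}\pi/4}\mathbf e_1\quad(k\ge3).
$$

First omit the noise. If EDs 1 and 2 vote together, their side wins. Otherwise, suppose that $l$ other EDs vote with ED 1. Their window has energy $1+\sqrt2\,\epsilon\,\zeta_l+O(\epsilon^2)$, where $\zeta_l$ is a sum of $l$ independent uniform signs. The other window has energy $1-\epsilon^{3/2}+O(\epsilon^2)$. For sufficiently small $\epsilon$, the side of ED 1 wins exactly when $\zeta_l\ge0$.

Both strong EDs belong to the minority with probability $2/11$, and each of the two split arrangements has probability $3/11$. Thus,

$$
P_1^{\rm err}=\frac2{11}+\frac3{11}\big(\mathbb P[\zeta_4\ge0]+\mathbb P[\zeta_5<0]\big)=\frac2{11}+\frac3{11}\Big(\frac{11}{16}+\frac12\Big)=\frac{89}{176}.
$$

There are finitely many outcomes and no ties, so this is also the limit for vanishing noise. ∎

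## IV. Numerical Results

Table I gives exact error probabilities for $K^+=6$, $K^-=5$, and single-bin pulses, in the limit of vanishing noise. In the Rayleigh cases, all EDs have the same mean energy, and the window is long enough to contain all delays. We write $\Gamma_j$ and $\Gamma_j'$ for independent gamma variables of shape $j$.

**Table I.** Probability that a 6-to-5 majority loses.

| Channel | Majority set | Expression | Value |
|---|---|---|---|
| Rayleigh, one path, common delay | Any | $5/11$ | 0.455 |
| Rayleigh, two equal paths, common delays | Any | $\mathbb P[6\Gamma_2<5\Gamma_2']$ | 0.432 |
| Rayleigh, four equal paths, common delays | Any | $\mathbb P[6\Gamma_4<5\Gamma_4']$ | 0.401 |
| Rayleigh, one path, eleven distinct delays | Any | $\mathbb P[\Gamma_6<\Gamma_5']$ | 0.377 |
| Rayleigh, one path, common delay in the majority, distinct delays in the minority | Fixed | $1-(6/7)^5$ | 0.537 |
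| Static with QPSK (Proposition 1) | Uniform | $89/176$ | 0.506 |

The first row attains (8), and the next three show the gain from delay spread and timing offsets. The last two rows show that neither the average over the majority set nor the Gaussian assumption can be removed from Theorem 1.

Theorem 1 also reduces the noise penalty attributed to the guard period. Compared with (1), the bound (7) multiplies $\xi$ by $2D/(1+\sqrt{4D-3})$. For the window lengths $D=8$, $10$, $15$, and $20$ used in [1], the guaranteed gains in effective SNR are about $4.0$, $4.5$, $5.5$, and $6.1$ dB. The constants in Theorem 2 are not optimized, and at these window lengths (7) is the stronger numerical guarantee.

## V. Concluding Remarks

Under independent Rayleigh fading and without leakage between windows, the energy detector of PPM-MV is a weighted MV with a uniform threshold. We used this representation to find its exact worst-case reliability, averaged over the majority set, among all device-dependent covariances. The formula obtained from the exponential model remains a valid upper bound on the error probability. With equal received energies and high SNR, dispersion increases the correlation with a narrow majority in proportion to the square root of the effective rank, up to absolute constants.

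Two questions remain open. The first is whether symbols of bounded amplitude can satisfy (8) in every static channel, which would preserve the low peak power of DFT-s-OFDM. The second is how the bound changes when fractional delays cause the pulse tails to leak into neighboring windows.
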